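# Prewhitening-Induced Bounds on the Identification Error in Schatten Norms

Claude

*Autonomous unpublished manuscript*

***Abstract*—De Lathauwer, De Moor, and Vandewalle determined the smallest Frobenius error with which the mixing matrix in independent component analysis can be estimated after a given prewhitening. We extend their theorem to every Schatten $p$-norm with $1\le p<\infty$, again assuming that the number of sources is known. We derive a lower bound that can be computed by convex optimization and is attained within a factor $2^{|1/2-1/p|}$ in all dimensions. The factor is refined to a sharp expression that tends to one as the prewhitening error vanishes. For $p\ge2$, the bound is exact whenever the signal subspace is correct, which solves the square unitary Procrustes problem in these norms. Unless P = NP, neither restriction can be removed for an efficiently computable bound. The smallest error is NP-hard to approximate within some constant factor for $p<2$, even for square matrices, and for $2<p<\infty$, even under any fixed positive limit on the angle between the true and estimated subspaces.**

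***Index Terms*—Bures distance, computational complexity, independent component analysis (ICA), Procrustes problem, Schatten norm.**

## I. Introduction

Consider the independent component analysis (ICA) model

$$y=Mx+n \tag{1}$$

in which $x\in\mathbb C^I$ contains independent zero-mean sources of unit variance, $n\in\mathbb C^J$ is noise, and the mixing matrix $M\in\mathbb C^{J\times I}$ has rank $I\le J$. A prewhitening-based algorithm first estimates the signal covariance $MM^H$. This fixes the estimate $\hat M$ up to a unitary factor, which is chosen in a second stage.

Errors made in the first stage limit the final accuracy. Cardoso [1] quantified this effect for source separation. For identification, De Lathauwer, De Moor, and Vandewalle [2, Th. 2] found the minimum of the Frobenius norm of $M-\hat M$ over the unitary factor, and isolated the part that is due to the eigenvalue estimates. Their minimum is the value of a Procrustes problem. It is also known as the Bures–Wasserstein distance between the true and the estimated covariance [3].

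That bound is attained, so it cannot be raised. However, it measures only the total energy of the error. The Schatten norms also reflect how this energy is distributed: large $p$ emphasizes the dominant error directions, and small $p$ gives more weight to the weak ones. Norm equivalence applied to [2] locates the smallest Schatten error only within a factor $I^{|1/2-1/p|}$.

Procrustes problems in other invariant norms go back at least to Watson [4], and the minimizer is known to depend on the norm [5]. Recent numerical approaches use rank-constrained semidefinite programs [6] or Riemannian search without a guarantee of global optimality [7]. For a sum of Euclidean distances, which is not a Schatten norm, a convex relaxation with factor $\sqrt2$ is given in [8].

The closest method comes from quantum information. Kretschmann, Schlingemann, and Werner [9] replace unitaries by contractions and apply a minimax theorem in the spectral norm. A version of their estimate for unitaries of fixed size, with an extra factor $\sqrt2$, was conjectured in [10] and proved in [11]. We use the relaxation of [9] for $p\ge2$. On the negative side, NP-hardness was recently established for the unbalanced Frobenius problem [12] and for a related trace minimization [13].

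In this paper, we replace $I^{|1/2-1/p|}$ by a factor of at most $2^{|1/2-1/p|}$, give the sharp dependence of that factor on the prewhitening error, and obtain an exact formula for square mixtures when $2\le p<\infty$. We also prove constant-factor hardness outside the exact regime. To our knowledge, these results are new for every finite $p\ne2$.

Section II states the problem. Section III contains the main theorem. Section IV treats averages and small errors, and Section V treats complexity. The hardness proof is in the Appendix.

### A. Notation

The identity matrix is $\mathbf 1$, the conjugate transpose is $\cdot^H$, and $\succeq$ is the positive semidefinite order. We write $\|Z\|_p$ for the $\ell_p$ norm of the singular values of $Z$. Thus $\|Z\|_2$ is the Frobenius norm and $\|Z\|_\infty$ is the spectral norm. A contraction is a matrix with $\|Z\|_\infty\le1$. Throughout, $1\le p<\infty$ and

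$$q=\frac p2,\qquad \nu=\frac{2p}{|p-2|},\qquad r=\frac\nu2 .$$

Hence $1/\nu=|1/2-1/p|$, and $1/q+1/r=1$ if $p\ge2$. For $p=2$ we put $\nu=r=\infty$. All results and proofs also apply to real data, with orthogonal in place of unitary factors.

## II. Prewhitening-Based ICA

Write the signal covariance and its estimate as

$$C=ED^2E^H,\qquad \hat C=\hat E\hat D^2\hat E^H .$$

Here $E,\hat E\in\mathbb C^{J\times I}$ have orthonormal columns, and $D,\hat D$ are diagonal with entries $d_1\ge\dots\ge d_I>0$ and $\hat d_1\ge\dots\ge\hat d_I>0$. As in [2], the eigenvectors are called correctly estimated if these decompositions can be chosen with $\hat E=E$. A prewhitening-based estimate has the form $\hat M=\hat E\hat D\hat Q^H$, with $\hat Q$ unitary.

Let $A,B\in\mathbb C^{J\times I}$ be any matrices with $AA^H=C$ and $BB^H=\hat C$. The smallest error that the prewhitening permits is

$$e_p=\min_{\hat Q}\|M-\hat M\|_p=\min_{U\text{ unitary}}\|A-BU\|_p . \tag{2}$$

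The theorem of [2] states that

$$e_2^2=\operatorname{tr}(C+\hat C)-2\|B^HA\|_1\ \ge\ \sum_i(d_i-\hat d_i)^2 \tag{3}$$

with equality iff the eigenvectors are correctly estimated.

For an $I\times I$ contraction $K$, define

$$F=[A\ \ B],\qquad \Pi(K)=\frac12\begin{pmatrix}\mathbf 1&-K^H\\-K&\mathbf 1\end{pmatrix}\succeq0,$$

$$R(K)=2F\,\Pi(K)F^H=C+\hat C-BKA^H-AK^HB^H . \tag{4}$$

If $U$ is unitary, then $\Pi(U)$ is a projector and $R(U)=(A-BU)(A-BU)^H$.

For $p\ge2$, our bound $\beta_p\ge 0$ is the best weighted version of (3):

$$\beta_p^2=\max_{W\succeq0,\ \|W\|_r\le1}\Big\{\operatorname{tr}W(C+\hat C)-2\|B^HWA\|_1\Big\}. \tag{5}$$

For $1\le p<2$, it is

$$\beta_p=\min_{\|K\|_\infty\le1}\varphi(K),\qquad \varphi(K)=\sqrt2\,\big\|F\,\Pi(K)^{1/p}\big\|_p . \tag{6}$$

Neither expression changes if $A$ or $B$ is multiplied from the right by a unitary matrix. In Section V we show that both can be evaluated by convex optimization.

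Let $\theta\in[0,\pi/2]$ be the largest principal angle between the column spaces of $A$ and $B$, and let $d=\max(d_I,\hat d_I)$. The accuracy of the bound is governed by

$$\rho=\begin{cases}\tan(\theta/2), & p\ge2,\\[4pt] \dfrac{\min(e_p,d)}{2d-\min(e_p,d)}, & p<2.\end{cases} \tag{7}$$

In both cases, $0\le\rho\le1$.

## III. Bound on the Schatten Error

We need two lemmas. The first is a form of the classical solvability theorem for algebraic Riccati equations [14]. We include the usual argument by a monotone flow.

*Lemma 1:* Let $a,b\in\mathbb C^{I\times I}$ be invertible and let $K$ be a contraction. There is a unitary $U$ such that $b(U-K)a^H$ is Hermitian positive semidefinite.

*Proof:* Put $G=a^{-1}b$ and solve

$$\dot X=GG^H-XX^H,\qquad X(0)=GK .$$

The matrix $\dot X$ is Hermitian, $\dot X(0)\succeq0$, and $\ddot X=-X\dot X-\dot XX^H$. Therefore $\dot X(t)=\Phi(t)\dot X(0)\Phi(t)^H\succeq0$, where $\dot\Phi=-X\Phi$ and $\Phi(0)=\mathbf 1$.

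It follows that $XX^H\preceq GG^H$, so the solution is bounded and exists for all $t\ge0$. The Hermitian matrix $X(t)-X(0)$ is nondecreasing, so $X(t)$ has a limit $X_\infty$. By the differential equation, $\dot X$ also has a limit, which must be zero. Hence $U=G^{-1}X_\infty$ is unitary, and $b(U-K)a^H=a(X_\infty-X(0))a^H\succeq0$. ■

The second lemma supplies the sharp constant. It uses two standard facts about $Z\mapsto Z^\alpha$, $0<\alpha\le1$, on positive semidefinite matrices. This map is monotone for $\succeq$ [15, Ch. V], and $(T^HZT)^\alpha\succeq T^HZ^\alpha T$ for every contraction $T$ [16].

*Lemma 2:* Let $1<q<\infty$ and $1/q+1/r=1$. Let $T$ be a contraction with $T^2=0$, and let $\tau\ge0$. If $R,R',X\succeq0$ satisfy $R'=R-X+\tau TXT^H$, then

$$\|R'\|_q\le(1+\tau^r)^{1/r}\|R\|_q . \tag{8}$$

*Proof:* Choose $W\succeq0$ with $\|W\|_r=1$ and $\operatorname{tr}WR'=\|R'\|_q$. Define

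$$V=\big(W^r+\tau^rT^HW^rT\big)^{1/r}.$$

Then $V\succeq W$ and $\|V\|_r^r\le1+\tau^r$. Since $T^2=0$, we have $T^HV^rT=T^HW^rT$, and thus $V^r\succeq\tau^rT^HV^rT$. The two facts above give

$$V\succeq\tau\,(T^HV^rT)^{1/r}\succeq\tau\,T^HVT .$$

Consequently,

$$\|R'\|_q\le\operatorname{tr}VR'=\operatorname{tr}VR-\operatorname{tr}X(V-\tau T^HVT)\le\operatorname{tr}VR .$$

Hölder's inequality completes the proof. ■

We can now state the main result.

*Theorem 3:* Let $1\le p<\infty$, and let $C$ and $\hat C$ have rank $I\le J$.

1. Every prewhitening-based estimate satisfies $\|M-\hat M\|_p\ge\beta_p$. More precisely,
$$\beta_p\ \le\ e_p\ \le\ (1+\rho^\nu)^{1/\nu}\beta_p\ \le\ 2^{|1/2-1/p|}\beta_p , \tag{9}$$
where the middle factor is read as $1$ if $p=2$.

2. If $p\ge2$ and $\theta=0$, then $e_p=\beta_p$. In particular, (5) is the exact minimal squared error for $p\ge2$ and $I=J$.

3. For every $p\ne2$ and every value of $\rho$ in $(0,1)$, there are $A,B$ for which $e_p=(1+\rho^\nu)^{1/\nu}\beta_p>0$.

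4. If $p\ge2$, then
$$\beta_p^p\ge\sum_i|d_i-\hat d_i|^p \tag{10}$$
with equality iff the eigenvectors are correctly estimated.

*Proof:* We treat the two ranges of $p$ first, and then statements 3 and 4.

*The case $p\ge2$.* The expression in braces in (5) is the minimum of $\operatorname{tr}WR(K)$ over contractions $K$. This trace is affine in each variable, and both variables range over compact convex sets. The minimax theorem gives

$$\beta_p^2=\min_{\|K\|_\infty\le1}\|R(K)\|_q . \tag{11}$$

Since $\|R(U)\|_q=\|A-BU\|_p^2$ for unitary $U$, we obtain $\beta_p\le e_p$. For $p=2$, (11) equals the expression for $e_2^2$ in (3).

Let $p>2$, and let $K$ attain (11). Choose principal vectors, so that

$$A=E_1a,\qquad B=E_2b,\qquad E_1^HE_2=\cos\Theta .$$

Here $E_1,E_2$ have orthonormal columns, $a,b$ are invertible, and $\Theta$ is the diagonal matrix of principal angles. The matrices $G_\pm=(E_1\pm E_2)/2$ satisfy

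$$G_+^HG_+=\cos^2(\Theta/2),\qquad G_-^HG_-=\sin^2(\Theta/2),\qquad G_+^HG_-=0 .$$

Hence $T_0=G_-(G_+^HG_+)^{-1}G_+^H$ satisfies $T_0G_+=G_-$, $T_0^2=0$, and $\|T_0\|_\infty=\rho$.

Take $U$ from Lemma 1, and put $P=b(U-K)a^H\succeq0$ and $X=2G_+PG_+^H\succeq0$. By (4),

$$\begin{aligned}R(U)-R(K)&=-E_2PE_1^H-E_1PE_2^H\\&=-2G_+PG_+^H+2G_-PG_-^H=-X+T_0XT_0^H .\end{aligned} \tag{12}$$

Apply Lemma 2 with $\tau=\rho^2$ and $T=T_0/\rho$, or with $T=0$ if $\rho=0$. This yields

$$e_p^2\le\|R(U)\|_q\le(1+\rho^\nu)^{2/\nu}\beta_p^2 ,$$

which proves (9) for $p>2$, and statement 2.

*The case $p<2$.* For unitary $U$ we have $\varphi(U)=\|A-BU\|_p$, so $\beta_p\le e_p$. For the upper bound we may assume that $e_p>0$.

Since $q<1$, the function $Z\mapsto\operatorname{tr}Z^q$ is nondecreasing and concave on positive semidefinite matrices. By homogeneity, $(\operatorname{tr}Z^q)^{1/q}$ is superadditive. Every contraction is a convex combination of unitaries, and $R$ is affine. Therefore

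$$\operatorname{tr}R(K)^q\ge e_p^p\qquad\text{for every contraction }K. \tag{13}$$

Write an arbitrary contraction in polar form as $K=U(\mathbf 1-2\Omega)$, with $U$ unitary and $0\preceq\Omega\preceq\frac12\mathbf 1$. Put $V_\pm=2^{-1/2}\binom{\mathbf 1}{\pm U}$. Then $[V_-\ \ V_+]$ is unitary and

$$\Pi(K)=V_-(\mathbf 1-\Omega)V_-^H+V_+\Omega V_+^H .$$

It follows that $\varphi(K)=\|[Y_1\ \ Y_2]\|_p$, where

$$Y_1=(A-BU)(\mathbf 1-\Omega)^{1/p},\qquad Y_2=(A+BU)\,\Omega^{1/p}. \tag{14}$$

Let $s=2/p=1+2/\nu$. The matrix $L=(\mathbf 1-\Omega)^s+\Omega^s$ commutes with $\Omega$ and satisfies $L\succeq2^{1-s}\mathbf 1$. Put $\Omega'=\Omega^sL^{-1}$ and $K'=U(\mathbf 1-2\Omega')$. Then $K'$ is a contraction, $\Omega^s\succeq2^{1-s}\Omega'$, and $(\mathbf 1-\Omega)^s\succeq2^{1-s}(\mathbf 1-\Omega')$. Hence

$$Y_1Y_1^H+Y_2Y_2^H\succeq2^{1-s}R(K').$$

By (13), $\varphi(K)\ge2^{-1/\nu}e_p$. This proves (9) when $e_p\ge d$, because then $\rho=1$.

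Now suppose that $e_p<d$. Put $x=\|A-BU\|_p\ge e_p$ and $\omega=\|\Omega\|_\infty\le1/2$. Clearly $\|Y_1\|_p\ge(1-\omega)^{1/p}x$. Since

$$A+BU=2A-(A-BU)=2BU+(A-BU),$$

the smallest singular value of $A+BU$ is at least $(2d-x)_+=\max(2d-x,0)$. Thus $\|Y_2\|_p\ge\omega^{1/p}(2d-x)_+$. Superadditivity gives

$$\varphi(K)^2\ge\|Y_1\|_p^2+\|Y_2\|_p^2\ge(1-\omega)^sx^2+\omega^s(2d-x)_+^2 .$$

The last expression is nondecreasing for $x\ge d$, because $\omega\le1/2$. We may therefore replace $x$ in it by $z=\min(x,d)\in[e_p,d]$.

The vector $((1-\omega)^{1/p},\omega^{1/p})$ has unit $\ell_p$ norm. Hölder's inequality with $1/p=1/2+1/\nu$ gives

$$1\le\varphi(K)\big(z^{-\nu}+(2d-z)^{-\nu}\big)^{1/\nu}.$$

The bracket is decreasing in $z$ on $(0,d]$, so it is at most $e_p^{-\nu}(1+\rho^\nu)$. Minimizing over $K$ proves (9).

*Sharpness.* Fix $\rho\in(0,1)$, and put $\omega=\rho^\nu/(1+\rho^\nu)$ and $K=1-2\omega$.

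For $p>2$, take $A=(1,\rho)^T$ and $B=(1,-\rho)^T$. Then $\tan(\theta/2)=\rho$, $e_p=2\rho$, and

$$R(K)=\frac4{1+\rho^\nu}\operatorname{diag}(\rho^\nu,\rho^2). \tag{15}$$

Since $\nu q=\nu+2q$, we find $\|R(K)\|_q=4\rho^2(1+\rho^\nu)^{-2/\nu}$.

For $p<2$, take the scalars $A=1+\rho$ and $B=1-\rho$. Then $e_p=2\rho$ and $d=1+\rho$, in agreement with (7). By (14),

$$\varphi(K)^2=4\rho^2(1-\omega)^s+4\omega^s=4\rho^2(1+\rho^\nu)^{-2/\nu}.$$

In both cases $(1+\rho^\nu)^{1/\nu}\beta_p\le e_p$, and (9) forces equality.

*The eigenvalue bound.* Let $K$ attain (11). Then $R(K)=\Delta\Delta^H$, where

$$\Delta=[A\ \ 0]-B\,[K\ \ (\mathbf 1-KK^H)^{1/2}].$$

The two terms have nonzero singular values $d_i$ and $\hat d_i$, respectively. By Mirsky's theorem [15], the numbers $|d_i-\hat d_i|$ are weakly majorized by the singular values of $\Delta$. This gives (10).

The function $t^p$ is strictly convex and increasing. Equality in (10) therefore implies that the two lists agree, up to order and zeros. In that case $e_2^2\le\operatorname{tr}R(K)=\sum_i(d_i-\hat d_i)^2$, and the equality condition in (3) applies. Conversely, if $\hat E=E$, then $\beta_p\le e_p\le\|D-\hat D\|_p$. ■

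At $p=2$, the weight $W=\mathbf 1$ is optimal in (5), and the theorem reduces to (3). For $p>2$, only a misfit of the signal subspace can open a gap between $\beta_p$ and $e_p$. Errors within that subspace, however large, are accounted for exactly.

If $\theta=0$, then (12) gives $R(U)\preceq R(K)$. The relaxation to contractions is then exact for every criterion that is nondecreasing in $(M-\hat M)(M-\hat M)^H$. One example is the largest error energy at a single sensor.

For $p<2$, Mirsky's theorem still gives $e_p\ge\|D-\hat D\|_p$. The scalar example in the proof shows that this number can exceed $\beta_p$, so the larger of the two should be used.

## IV. Average Performance and Small-Error Analysis

Theorem 3 holds for each realization of $\hat C$. Averaging over the data gives

$$\mathbb E\,\|M-\hat M\|_p^2\ \ge\ \mathbb E\,\beta_p^2\ \ge\ 2^{-2/\nu}\,\mathbb E\,e_p^2 . \tag{16}$$

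As in [2], $e_p$ refers to the best unitary factor for the true $M$. It is a benchmark, and an estimator based on data alone need not reach it.

For small errors, the bound certifies its own accuracy.

*Corollary 4:* If $p\ne2$ and $\beta_p<d$, then

$$\beta_p\le e_p\le\beta_p\big(1-(\beta_p/d)^\nu\big)^{-1/\nu}. \tag{17}$$

*Proof:* We claim that $\rho\le e_p/d$. For $p<2$, this is immediate from (7). For $p>2$ and an optimal $U$ in (2),

$$d_I\sin\theta\le\|(\mathbf 1-\hat E\hat E^H)A\|_\infty\le\|A-BU\|_\infty\le e_p .$$

By symmetry, the same holds for $\hat d_I$. The claim follows from $\tan(\theta/2)\le\sin\theta$. Now (9) gives $e_p^\nu\le\beta_p^\nu(1+e_p^\nu/d^\nu)$, which is (17). ■

The relative gap is thus $O((\beta_p/d)^\nu)$, uniformly in $I$ and $J$. It is of second order for the nuclear norm and of fourth order for $p=4$.

*Example 1:* Let $p=4$ and

$$A=\begin{pmatrix}2&1\\8&1\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\8&0\end{pmatrix},\qquad W=\frac1{\sqrt{17}}\begin{pmatrix}4&0\\0&1\end{pmatrix}.$$

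The matrix $B^HWA$ is positive definite with trace $68/\sqrt{17}$, and $\operatorname{tr}W(C+\hat C)=153/\sqrt{17}$. Hence (5) gives $e_4^4\ge17$, which $U=\mathbf 1$ attains. From (3), norm equivalence gives only $e_4^4\ge e_2^4/2\approx9.9$. The Frobenius-optimal factor has $\|A-BU\|_4^4\approx19.2$.

## V. Computational Complexity

Fix a rational $p$, and suppose that $A$ and $B$ have rational entries. For $p\ge2$, the objective in (11) is convex. For $p<2$, put $s=2/p$, so that

$$\varphi(K)^p=2^{p/2}\operatorname{tr}\big(F\,\Pi(K)^sF^H\big)^{1/s}.$$

Carlen and Lieb [17, Th. 1.1] proved that $Z\mapsto\operatorname{tr}(FZ^sF^H)^{1/s}$ is convex on positive semidefinite matrices for $1\le s\le2$. Rectangular $F$ is covered by padding with zeros. Hence $\varphi^p$ is convex as well.

Both objectives are Hölder continuous on the ball of contractions and can be evaluated efficiently to any precision. The ellipsoid method [18], applied to their epigraphs, computes $\beta_p$ within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. The same holds for relative error. Indeed, $e_p=0$ iff $C=\hat C$, and otherwise $e_p\ge\|C-\hat C\|_\infty/(\|A\|_\infty+\|B\|_\infty)$.

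Thus $e_p$ can be computed efficiently if $p=2$, or if $p>2$ and $\theta=0$. The next theorem shows that both restrictions matter.

*Theorem 5:* Fix a rational $p\ge1$, $p\ne2$, and an angle $\theta_0>0$. There is a constant $c>1$ such that approximating $e_p$ within a factor $c$ is NP-hard for real rational matrices $A,B$ of full column rank. This holds

1. for $p<2$, on instances with $I=J$;
2. for $p>2$, on instances with $\theta\le\theta_0$.

It holds whether (2) is taken over unitary or over real orthogonal matrices.

We prove this in the Appendix. We do not claim that $c$ can be taken as large as the factor in (9). The sharpness in Theorem 3 concerns the particular bound $\beta_p$.

## VI. Conclusion

We have extended the prewhitening-induced identification bound to all Schatten norms with $1\le p<\infty$. The new bound is the value of a convex program, and its worst-case gap is exactly $(1+\rho^\nu)^{1/\nu}$ for $0<\rho<1$. For square mixtures and fixed rational $p$, the smallest possible error can be computed in polynomial time if $p\ge2$, and is NP-hard to approximate within some constant if $p<2$. For general rectangular mixtures, $p=2$ is the only finite rational exponent for which it can be computed efficiently, unless P = NP. The best approximation factor achievable in polynomial time remains open.

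## Appendix
## Proof of Theorem 5

Call a quantity attached to instances of size $m$ *gap-hard* if, for some fixed $\gamma>0$, it is NP-hard to compute within an additive error $\gamma m$.

Each step below introduces a rational parameter, which is then fixed independently of the instance. Constants in $O(\cdot)$ may depend on $p$, $\theta_0$, and parameters already fixed. They do not depend on the instance or on the current parameter.

We use two published results.

- Maximum cut in cubic graphs is NP-hard to approximate within some constant factor [19]. A cubic graph on $n$ vertices has a cut with at least $3n/4$ edges. Hence the least number $u$ of uncut edges is NP-hard to compute within $\gamma n$, for some $\gamma>0$.

- For each odd $\ell$, there are eight explicit unitary $\ell\times\ell$ matrices $V_j$ such that $\|\frac18\sum_jV_jZV_j^H\|_2\le\frac{5\sqrt2}8\|Z\|_2$ for all traceless $Z$ [20]. They are products of shift, phase, and Fourier matrices, so they can be approximated in polynomial time.

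The second result implies $\sum_j\|V_jZ-ZV_j\|_2\ge(8-5\sqrt2)\|Z\|_2$ for traceless $Z$. Round the real and imaginary parts of the $V_j$ to rational matrices, with spectral error at most $1/100$. We obtain real matrices $X_1,\dots,X_{16}$ of bounded spectral norm with

$$\|Z\|_2\le2\sum_{j=1}^{16}\|X_jZ-ZX_j\|_2\qquad\text{if }\operatorname{tr}Z=0 . \tag{18}$$

*Step 1: Encoding a cut by eight unitaries.* Given a cubic graph on $n$ vertices, put $\ell=2n+1$ and $m=8n\ell$. Let $\Gamma$ be its adjacency matrix and $P$ the cyclic shift of order $\ell$. Define

$$G=\Gamma\otimes\mathbf 1_\ell,\qquad Y_j=\mathbf 1_n\otimes X_j\ \ (j\le16),\qquad Y_{17}=\operatorname{diag}(P,P^2,\dots,P^n).$$

For unitary matrices $Z_1,\dots,Z_8$ of order $n\ell$, consider

$$h(Z_1,\dots,Z_8)=\sum_{a<b}\|Z_a^HS_{ab}-\sigma_{ab}S_{ab}Z_b\|_2^2 . \tag{19}$$

The coefficients depend on a large integer $L$. There are 20 pairs $2\le a<b\le8$ other than $(2,3)$. Give 17 of them the matrices $S_{ab}=LY_j$, one for each $j$, with $\sigma_{ab}=1$. Give one further pair $S_{ab}=G$, with $\sigma_{ab}=-1$. All remaining pairs, including $(2,3)$ and every $(1,b)$, have $S_{ab}=L\mathbf 1$ and $\sigma_{ab}=1$.

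For $x\in\mathbb R^n$, write $D_x=\operatorname{diag}(x)\otimes\mathbf 1_\ell$. If $x$ is a sign vector and all $Z_a=D_x$, then only the term with $G$ survives in (19). It equals $8\ell$ times the number of edges that $x$ leaves uncut. Hence $\min h\le8\ell u=O(m)$.

Now consider a minimizer, and put $\delta=\sqrt m/L$ and $Z=Z_2$. All distances in this step are in Frobenius norm. The terms $(1,b)$ and $(2,3)$ show that every $Z_a$ and every $Z_a^H$ is within $O(\delta)$ of $Z$. Thus $\|Y_jZ-ZY_j\|_2=O(\delta)$ for $j\le17$.

Apply (18) to the traceless part of each $\ell\times\ell$ block of $Z$, square, and sum. This shows that $Z$ is within $O(\delta)$ of a matrix $(z_{ik})\otimes\mathbf 1_\ell$. The commutator of that matrix with $Y_{17}$ has squared norm $2\ell\sum_{i\ne k}|z_{ik}|^2$. Using also $\|Z-Z^H\|_2=O(\delta)$, we conclude that $Z$ is within $O(\delta)$ of $D_y$ for some real vector $y$.

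Let $x$ be the sign vector of $y$, with zeros assigned either sign. Then $D_x$ is a nearest unitary matrix to $D_y$, so $\|Z-D_x\|_2=O(\delta)$. The term with $G$ is therefore at least $8\ell u-O(\delta\sqrt m)$. We have shown that

$$\min h=8\ell u+O(m/L).$$

For a sufficiently large fixed $L$, $\min h$ is gap-hard.

*Step 2: Passing to one unitary.* We perturb around block diagonal unitary matrices, a device that also appears in [13]. Put

$$\Lambda=\operatorname{diag}(1,\dots,8)\otimes\mathbf 1_{n\ell},\qquad \mathcal L(U)=\Lambda U-U\Lambda .$$

The map $\mathcal L$ multiplies block $(a,b)$ by $a-b$. Let $H$ have zero diagonal blocks, with $H_{ab}=S_{ab}$ and $H_{ba}=\sigma_{ab}S_{ab}^H$ for $a<b$. For unitary $U$ of order $m$, define

$$f(U)=\|\mathcal L(U)-\epsilon H\|_2^2 .$$

If $Z=\operatorname{diag}(Z_1,\dots,Z_8)$ is unitary, then the skew-Hermitian part $\Sigma$ of $Z^HH$ satisfies $\|\Sigma\|_2^2=h(Z_1,\dots,Z_8)/2$ and $\|\Sigma\|_\infty=O(1)$. We claim that

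$$\min f=\tfrac12\epsilon^2\min h+O(\epsilon^3m). \tag{20}$$

For the upper bound, let $Z$ minimize $h$. The Hermitian part of $Z^HH$ has zero diagonal blocks. It therefore equals $\mathcal L(\Xi)$ for a skew-Hermitian $\Xi$ with $\|\Xi\|_\infty=O(1)$. For $U=Z\exp(\epsilon\Xi)$, we have $Z^H(\mathcal L(U)-\epsilon H)=-\epsilon\Sigma+O(\epsilon^2)$ in spectral norm, as required.

For the lower bound, let $U$ minimize $f$. Since $f(U)\le f(\mathbf 1)=O(\epsilon^2m)$, the off-diagonal blocks of $U$ have total squared Frobenius norm $O(\epsilon^2m)$. Let $Z_a$ be a unitary polar factor of $U_{aa}$, and write $U=Z(\mathbf 1+\Xi)$. The singular values $t$ of $U_{aa}$ satisfy $(1-t)^2\le1-t^2$, so $\|\Xi\|_2^2=O(\epsilon^2m)$. Unitarity gives $\Xi+\Xi^H=-\Xi^H\Xi$, whence $\|\Xi+\Xi^H\|_1=O(\epsilon^2m)$.

The skew-Hermitian part of $Z^H(\mathcal L(U)-\epsilon H)$ is $\frac12\mathcal L(\Xi+\Xi^H)-\epsilon\Sigma$. Therefore

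$$f(U)\ge\epsilon^2\|\Sigma\|_2^2-\epsilon\|\Sigma\|_\infty\|\mathcal L(\Xi+\Xi^H)\|_1\ge\tfrac12\epsilon^2\min h-O(\epsilon^3m).$$

This proves (20).

Fix a sufficiently small $\epsilon>0$, and put $S=\epsilon\mathcal L(H)$. Expansion gives $f(U)=2\operatorname{tr}\Lambda^2+\epsilon^2\|H\|_2^2-2g(U)$, where

$$g(U)=\operatorname{tr}(\Lambda U^H\Lambda U)+\operatorname{Re}\operatorname{tr}(S^HU).$$

Hence $\max g$ is gap-hard.

*Step 3: A Schatten error.* Let $\kappa=|q-1|>0$ and $\sigma=\operatorname{sign}(1-q)$. Define

$$A_0=\begin{pmatrix}\mathbf 1+\eta\Lambda\\ \eta^2\kappa S\end{pmatrix},\qquad B_0=\begin{pmatrix}0\\ \mathbf 1+\sigma\eta\Lambda\end{pmatrix}.$$

Put $\Delta=A_0-B_0U$ and $\Lambda_U=U^H\Lambda U$. In spectral norm, uniformly over unitary $U$,

$$\tfrac12\Delta^H\Delta=\mathbf 1+\eta(\Lambda+\sigma\Lambda_U)+\tfrac12\eta^2\big(\Lambda^2+\Lambda_U^2-\kappa S^HU-\kappa U^HS\big)+O(\eta^3).$$

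Applying the Taylor expansion of $t^q$ at $1$ to the eigenvalues gives

$$2^{-q}\|\Delta\|_p^p=m+q\eta(1+\sigma)\operatorname{tr}\Lambda+q^2\eta^2\operatorname{tr}\Lambda^2-q\kappa\eta^2g(U)+O(\eta^3m).$$

Let $e_*$ denote the value of (2) for $(A_0,B_0)$, and let $R_0(\cdot)$ denote the corresponding map (4). For a sufficiently small fixed $\eta>0$, the quantity $e_*^p=O(m)$ is gap-hard. We may also require $\|[A_0\ \ B_0]-\mathbf 1\|_\infty\le1/2$.

*Step 4: Square instances for $p<2$.* Take

$$A=[A_0\ \ \zeta B_0],\qquad B=[B_0\ \ \zeta A_0].$$

These matrices are square and invertible for $\zeta>0$. At $\zeta=0$, we have $R(U)=R_0(U_{11})$, where $U_{11}$ is the leading $m\times m$ block of $U$. By (13), the minimal error is then at least $e_*$, and a block diagonal $U$ attains $e_*$.

Restoring $\zeta$ changes the minimal error by $O(\zeta m^{1/p})$. Hence $e_p^p=e_*^p+O(\zeta m)$, which is gap-hard for a sufficiently small fixed $\zeta>0$.

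*Step 5: Small angles for $p>2$.* Fix a rational $t\in(0,1)$ with $2\arctan t\le\theta_0$. Put $A_1=\binom1t\otimes\mathbf 1_m$ and $B_1=\binom1{-t}\otimes\mathbf 1_m$, and take

$$A=\begin{pmatrix}A_1&0&0\\0&\zeta A_0&\xi B_0\end{pmatrix},\qquad B=\begin{pmatrix}B_1&0&0\\0&\zeta B_0&\xi A_0\end{pmatrix}.$$

For $\zeta,\xi>0$, both matrices have full column rank, and $\theta=2\arctan t$. We first analyze the case $\xi=0$, $0<\zeta\le1$.

Let $k=(1-t^\nu)/(1+t^\nu)\in(0,1)$. As in (15), the map (4) for $(A_1,B_1)$ takes at $k\mathbf 1$ the value

$$R_*=\frac4{1+t^\nu}\operatorname{diag}(t^\nu,t^2)\otimes\mathbf 1_m .$$

Since $\nu(q-1)=2q$, we have $A_1^HR_*^{q-1}B_1=0$.

Partition a unitary $U$ into $3\times3$ blocks of order $m$, and $R=R(U)$ into $2\times2$ blocks of order $2m$. With $F_i=[A_i\ \ B_i]$, we have $R_{22}=\zeta^2R_0(U_{22})$ and

$$\begin{aligned}R_{11}-R_*&=-F_1\begin{pmatrix}0&U_{11}^H-k\mathbf 1\\U_{11}-k\mathbf 1&0\end{pmatrix}F_1^H,\\ R_{21}&=-\zeta F_0\begin{pmatrix}0&U_{12}^H\\U_{21}&0\end{pmatrix}F_1^H .\end{aligned} \tag{21}$$

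In particular,

$$\operatorname{tr}R_*^{q-1}(R_{11}-R_*)=0 . \tag{22}$$

Choose $U_{22}$ optimal for $(A_0,B_0)$, and let $U$ act on blocks 1 and 3 as a rotation with cosine $k$. This shows that

$$e_p^p\le\operatorname{tr}R_*^q+\zeta^pe_*^p . \tag{23}$$

For the reverse estimate, let $U$ be optimal. The spectrum of $R$ lies in a fixed bounded interval of $[0,\infty)$. For $x$ in that interval and $y$ equal to either eigenvalue of $R_*$,

$$x^q-y^q-qy^{q-1}(x-y)\ge c_0(x-y)^2$$

with a constant $c_0>0$. This follows from strict convexity, compactness, and the positive second derivative at $y$. For $y=0$, the left-hand side is nonnegative.

Sum these inequalities over orthonormal eigenpairs $(x_i,v_i)$ of $R$ and $(y_j,w_j)$ of $\operatorname{diag}(R_*,0)$, with weights $|v_i^Hw_j|^2$. By (22) and (23),

$$c_0\big(\|R_{11}-R_*\|_2^2+\|R_{21}\|_2^2\big)\le\operatorname{tr}R^q-\operatorname{tr}R_*^q=O(\zeta^pm).$$

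Put $\delta=\zeta^{q-1}\sqrt m$. In the rest of this step, matrix estimates are in Frobenius norm. The inverses of $F_0$ and $F_1$ have bounded spectral norm, so (21) shows that $U_{11}-k\mathbf 1$, $U_{12}$, and $U_{21}$ are $O(\delta)$. Unitarity now gives

$$U_{31}^HU_{31}=(1-k^2)\mathbf 1+O(\delta),\qquad U_{31}^HU_{32}=O(\delta).$$

Because $U_{31}$ is square, the first estimate also holds for $U_{31}U_{31}^H$. Multiplying the second by $U_{31}$ yields $U_{32}=O(\delta)$. Consequently, $U_{22}$ is within $O(\delta)$ of a unitary polar factor, and

$$\operatorname{tr}R_0(U_{22})^q\ge e_*^p-O(\delta\sqrt m).$$

Convexity and (22) give $\operatorname{tr}R_{11}^q\ge\operatorname{tr}R_*^q$. Deleting the off-diagonal blocks does not increase a Schatten norm, so $\operatorname{tr}R^q\ge\operatorname{tr}R_{11}^q+\operatorname{tr}R_{22}^q$. Together with (23), this proves

$$e_p^p=\operatorname{tr}R_*^q+\zeta^p\big(e_*^p+O(\zeta^{q-1}m)\big).$$

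The first term is a known constant times $m$, and $q>1$. Hence $e_p^p$ is gap-hard for a sufficiently small fixed $\zeta>0$. Restoring $\xi$ changes $e_p^p$ by $O(\xi m)$, so gap-hardness persists for a sufficiently small fixed $\xi>0$.

In Steps 4 and 5 we have $e_p^p=O(m)$. An approximation of $e_p$ within a constant factor sufficiently close to one would therefore give the additive accuracy just shown to be NP-hard. All instances are real and rational and are constructed in polynomial time. Every argument applies unchanged to orthogonal matrices. ■
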